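# WARM-STARTING GALE–SHAPLEY IN CENTRALIZED MATCHING MARKETS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The Gale–Shapley algorithm starts from an extreme guess about the market and corrects it in one direction. It can make quadratically many proposals even when a nearly correct matching is already known. We show that it can be started from any guess, at a cost nearly linear in the error of that guess. Given stored preference lists, a one-to-one matching, and its blocking pairs, we find a stable matching in expected time $O(1+d\log(2+d))$, where $d$ is the total rank distance to the nearest stable matching. This bound is independent of the market size and optimal up to logarithmic factors. We then consider $N$ players who learn their preferences from bandit feedback, with known arm rankings, known capacities, and a known lower bound $\Delta$ on all reward gaps. From predicted cutoffs with total error $\eta$, we learn a stable matching using $\widetilde O((N+\eta)/\Delta^2)$ reward samples. Without any prediction, $\widetilde O((1+\kappa)N/\Delta^2)$ samples suffice, where $\kappa$ measures the sensitivity of the stable cutoffs to the mean rewards. The algorithms do not need to know $d$, $\eta$, or $\kappa$.

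## 1 INTRODUCTION

Centralized platforms assign students to schools and workers to employers by computing stable matchings (Roth & Sotomayor, 1990). The standard method is the Gale–Shapley (GS) algorithm (Gale & Shapley, 1962). With $N$ players and $N$ arms, it may make order $N^2$ proposals. When players must learn their preferences from noisy rewards (Liu et al., 2020), each proposal can require many samples.

Anonymous (2026) recently refined the regret analysis of UCB-GS, which reruns GS in every round. Lemma 22 of that paper shows that all comparisons between one assigned arm and a player's top arms together cost only $O(\log T/\Delta^2)$, because the $r$-th smallest gap is at least $r\Delta$. The resulting bound is still quadratic, since it sums over $N^2$ assigned pairs. When all gaps are at least $\Delta$, the same summation shows that checking the stability of one given matching takes only $\widetilde O(N/\Delta^2)$ samples. The expensive part of learning is therefore the search through other assignments.

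A platform often knows roughly where this search will end. It may have last year's cutoffs, the matching from the previous round, or coarse reward estimates. This suggests asking whether the cost of finding a stable matching can be bounded by the error of such a guess.

The obstacle is that a guess errs in both directions. Some arms are too selective and others are not selective enough, whereas GS relies on moving in one direction only. Correcting the two kinds of error one after the other can take quadratic time even when the error is constant (Proposition 13).

Our contributions are as follows. (1) We give two algorithms for finding a fixed point of a monotone nonexpansive set map from a guess at unknown distance $\eta$. A deterministic one changes at most $2\eta$ distinct elements, and a randomized one takes $O(\eta\log(2+\eta))$ steps in expectation. (2) Given the blocking pairs of a one-to-one matching, we repair it in time nearly linear in its rank distance to stability. (3) With known gap bounds, we learn a stable matching of a many-to-one market with sample complexity linear in $N$ plus the prediction error, up to a logarithmic factor. The same holds for the player-optimal stable matching, with the error measured against its most generous cutoffs. (4) By generating predictions from coarse estimates, we obtain a bound in terms of a condition number of the market. Table 1 compares these results with earlier ones.

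Our bounds concern samples and computation. They do not improve per-player regret, and they remain quadratic for the worst predictions and markets.

**Table 1:** Cost of finding a stable matching.

| | Starting point | Cost |
|---|---|---|
| Gale & Shapley (1962) | None | $O(N^2)$ time |
| Garg & Hu (2020) | Any proposal vector | $O(N^3)$ time, nearest stable matching |
| This work | Any matching and its blocking pairs | $O(1+d\log(2+d))$ expected time |
| Hosseini et al. (2024) | None | $\widetilde O(\lvert Z(\underline m)\rvert/\Delta^2)$ samples |
| This work | Any prediction | $\widetilde O((N+\eta)/\Delta^2)$ samples |
| This work | None | $\widetilde O((1+\kappa)N/\Delta^2)$ samples |

The upper three rows assume known preferences and $N$ agents per side. $\lvert Z(\underline m)\rvert$ is the number of proposals in arm-proposing GS. Our sample bounds assume that $\Delta$ is known.

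## 2 RELATED WORK

Blum et al. (1997) restart deferred acceptance from quasi-stable matchings, where all corrections go in one direction. Garg & Hu (2020) start from an arbitrary proposal vector. They find the nearest stable matching on a prescribed side of it in $O(N^2)$ time, and the nearest overall in $O(N^3)$ time. Bredereck et al. (2020) study the complexity of preserving matched pairs after preferences change. Dinitz et al. (2021) use predicted duals to speed up weighted matching, and McCauley et al. (2026) use predictions to prune preference lists in stable matching. We are not aware of an earlier repair algorithm whose running time is nearly linear in the distance to stability.

In bandit learning, Hosseini et al. (2024) bound the sample complexity of an arm-proposing algorithm by the size of an envy set. This is essentially our prediction error for the empty prediction. Pagare et al. (2025) obtain asymptotically optimal sample complexity as the failure probability vanishes, for markets with a unique stable matching. Bampis et al. (2024) study exact queries when one side's preferences are known.

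Our analysis uses the fixed-point descriptions of stable matchings by Subramanian (1994), Fleiner (2003), and Hatfield & Milgrom (2005). Feder (1992) developed their connection to nonexpansive maps. Algorithm 1 uses the equal-payment argument of Bar-Yehuda & Even (1981). Algorithm 2 is motivated by the iteration of Halpern (1967), in which the pull toward the starting point weakens over time.

## 3 PRELIMINARIES

**Problem setting.** There are players $p_1,\dots,p_N$ and arms $a_1,\dots,a_K$, with $K\ge2$. Arm $a_k$ has a known strict ranking of the players and a known capacity $c_k\ge1$, where $\sum_kc_k\ge N$. Player $p_j$ ranks arms by distinct unknown means $\mu_{j,k}$.

We view a matching $m$ as a subset of $W=[N]\times[K]$. A pair blocks $m$ if the player prefers the arm to its assignment, and the arm has a vacancy or prefers the player to one of its holders. A matching without blocking pairs is stable. We write $\overline m$ and $\underline m$ for the player-optimal and player-pessimal stable matchings.

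A *sample* of $(j,k)$ is an independent reward in $[0,1]$ with mean $\mu_{j,k}$. The platform chooses pairs adaptively, and we count the total number of samples. A *demand query* asks a player for its favorite arm in a given set.

**Definition 1 (Reward gaps).** For each player, $\Delta_j>0$ is a known number with $|\mu_{j,k}-\mu_{j,k'}|\ge\Delta_j$ for all $k\ne k'$. Let $\Delta=\min_j\Delta_j$.

**Predictions.** For a matching $m$, define

$$Z(m)=m\cup\{(j,k):a_k\text{ has a vacancy or prefers }p_j\text{ to one of its holders}\},$$
$$V(m)=\{(j,k):p_j\text{ prefers }a_k\text{ to its assignment}\}.$$

We say that $p_j$ *envies* $a_k$ if $(j,k)\in V(m)$. The matching is stable exactly when $Z(m)\cap V(m)=\varnothing$. A *prediction* is any set $\hat x\subseteq W$, interpreted as the offers that arms initially make to players.

**Definition 2 (Prediction error).** For a stable matching $m$, the wrongly predicted pairs are those in $(Z(m)\setminus\hat x)\cup(V(m)\cap\hat x)$. Let $\eta_j(m)$ count the wrongly predicted pairs involving $p_j$. Let $\eta=\min_{m\text{ stable}}\sum_j\eta_j(m)$.

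The set $Z(m)$ pairs each arm $a_k$ with its top $r_k(m)$ players. Here the *cutoff* $r_k(m)$ is the rank of its worst holder if the arm is full, and $N$ otherwise. If $\hat x$ is given by predicted cutoffs $\hat r_k$, then every stable $m$ satisfies

$$\eta\le\sum_k|\hat r_k-r_k(m)|.\tag{1}$$

For $\hat x=\varnothing$, the error $\eta$ is the number of proposals in arm-proposing GS. For $\hat x=W$, it is the number of rejections in player-proposing GS. Thus the two versions of GS have cost linear in $N+\eta$ for two particular predictions.

**The offer map.** Given offers $x\subseteq W$, each player keeps its favorite, and $R(x)$ denotes the remaining offers. For $Y\subseteq W$, let $C(Y)$ contain the best $c_k$ pairs of each arm $a_k$ in $Y$, or all of them if there are fewer. Define

$$f(x)=R(x)\cup C(W\setminus R(x)).\tag{2}$$

A map $f$ on the subsets of a finite set is *monotone and nonexpansive* if adding one element to $x$ removes nothing from $f(x)$ and adds at most one element to it. This implies $|f(x)\triangle f(y)|\le|x\triangle y|$, where $\triangle$ denotes symmetric difference.

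**Lemma 3 (cf. Fleiner, 2003; Hatfield & Milgrom, 2005).** *The map (2) is monotone and nonexpansive. For every fixed point $x$, the set $x\setminus R(x)$ is a stable matching. For every stable $m$, the set $(\hat x\cup Z(m))\setminus V(m)$ is a fixed point.*

The last fixed point differs from $\hat x$ exactly on the wrongly predicted pairs. Appendix A gives the proof.

## 4 WARM-START ANALYSIS

In this section, $W$ is any finite set and $f$ is any monotone nonexpansive map on its subsets. Such a map has a fixed point, obtained by iterating from $\varnothing$. We first limit how many elements of the prediction are changed (Section 4.1), and then how often they are changed (Section 4.2).

### 4.1 LIMITING THE NUMBER OF CHANGED ELEMENTS

Call $D(x)=x\triangle f(x)$ the *residual* of $x$. To *flip* an element is to change its membership in $x$. Flipping a particular residual element may move $x$ away from the nearest fixed point. However, at least half of the possible flips move toward it.

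**Lemma 4.** *For every $x$ and every fixed point $y$, we have $|D(x)|\le2|D(x)\cap(x\triangle y)|$.*

Indeed, flipping all of $D(x)$ produces $f(x)$, and $|f(x)\triangle y|=|f(x)\triangle f(y)|\le|x\triangle y|$.

To apply this lemma, we push the residual onto elements that still have their predicted values. A *sweep* first repeatedly selects an unfrozen element of $f(x)\setminus x$ and adds it to $x$, until none remains. It then repeatedly selects an unfrozen element of $x\setminus f(x)$ and deletes it, until none remains. An element may be frozen before the sweep, or frozen instead of being flipped when it is selected.

**Lemma 5.** *A sweep flips each element at most twice. No flip increases the number of unfrozen residual elements. At the end of the sweep, every residual element is frozen.*

Give each element a cost $w_e>0$ and write $w(A)=\sum_{e\in A}w_e$.

> **Algorithm 1** Deterministic warm start
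>
> 1. Set $x\leftarrow\hat x$ and $U\leftarrow\varnothing$. Give every element an account with balance zero.
> 2. **while** $D(x)\ne\varnothing$ **do**
> 3. &emsp;Raise the balances in $D(x)$ at a common rate until some $e\in D(x)$ has balance $w_e$.
> 4. &emsp;Add $e$ to $U$, and sweep with $W\setminus U$ frozen.

**Theorem 6.** *Algorithm 1 ends at a fixed point and flips only elements of $U$. Moreover, $w(U)\le2w(\hat x\triangle y)$ for every fixed point $y$.*

Between sweeps, $x$ agrees with $\hat x$ on the residual. By Lemma 4, at least half of every payment therefore goes to wrongly predicted elements. Appendix B gives the full proof.

### 4.2 LIMITING THE NUMBER OF FLIPS

With unit costs, Algorithm 1 may perform order $\eta$ sweeps, each of which may revisit all of $U$. To reduce the number of sweeps, we let each sweep explore new elements and freeze a random sample of them. Lemma 4, applied to this sample, then controls the amount of exploration in the next sweep.

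> **Algorithm 2** Randomized warm start
>
> 1. Set $x\leftarrow\hat x$ and $U\leftarrow\varnothing$.
> 2. **for** $i=0,1,2,\dots$, **while** $D(x)\ne\varnothing$ **do**
> 3. &emsp;Unfreeze all elements and sweep. Whenever an element outside $U$ is selected, add it to $U$. Freeze it with probability $2^{-i}$, and flip it otherwise.

**Theorem 7.** *Algorithm 2 always ends at a fixed point. If some fixed point is at distance $\eta\ge1$ from $\hat x$, then $\mathbb E|U|\le6\eta$, and the expected number of flips is at most $12\eta(\log_2\eta+4)$.*

In expectation, the number of new elements in a sweep is at most four times the number of wrongly predicted elements first reached in the preceding sweep. Each element is first reached only once, so these counts sum to $O(\eta)$. After about $\log_2\eta$ sweeps, it becomes unlikely that any wrongly predicted element is frozen. If none is frozen, Lemma 4 forces the residual to be empty. Appendix B gives the full proof.

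## 5 TIME AND SAMPLE GUARANTEES

### 5.1 REPAIRING A MATCHING

In this subsection, capacities are one and preferences are known. Lists may be incomplete and contain only mutually acceptable pairs. They are already stored, with constant-time access to entries and ranks. An unmatched agent has rank one more than the length of its list. For a matching $m_0$, define

$$d=\min_{m\text{ stable}}\ \sum_{\text{agents }v}\big|\operatorname{rank}_v(m(v))-\operatorname{rank}_v(m_0(v))\big|,$$

where the sum includes both players and arms.

**Theorem 8.** *Given a stored matching $m_0$ and the list of its blocking pairs, a randomized algorithm outputs changes that make $m_0$ stable. It is always correct and runs in expected time $O(1+d\log(2+d))$.*

*In particular, suppose that $m_0$ was stable before $s$ given swaps of adjacent list entries, on either side of the market. Then stability can be restored in expected time $O(1+s+d\log(2+d))$, with $d$ measured in the new lists.*

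We apply Algorithm 2 to the comparator network of Subramanian (1994). In this network, each flip takes constant time and Hamming distance is at most rank distance. Appendix C gives the full proof.

### 5.2 LEARNING WITH A PREDICTION

We return to many-to-one markets with unknown player preferences. For the map (2), a flip changes the offers of one player. Theorem 7 therefore finds a stable matching with $N+O(\eta\log(2+\eta))$ demand queries in expectation. With bandit feedback, estimates can be reused, so we apply Algorithm 1 instead. Fix $\delta\in(0,1)$ and let $L=\log(2NK/\delta)$.

**Theorem 9.** *Given any prediction and the gap bounds $\Delta_j$, with probability at least $1-\delta$ the platform finds a stable matching using*

$$O\Big(L\min_{m\text{ stable}}\sum_{j=1}^N\frac{1+\eta_j(m)}{\Delta_j^2}\Big)\le O\Big(\frac{(N+\eta)L}{\Delta^2}\Big)$$

*samples.*

To certify player optimality, we also locate the best envier of each arm. Let $\overline Z$ contain the pairs $(j,k)$ for which $a_k$ ranks $p_j$ strictly above every player who envies it under $\overline m$. This set describes the most generous cutoffs supporting $\overline m$. Define

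$$\overline\eta=|\overline Z\setminus\hat x|+|V(\overline m)\cap\hat x|.$$

As in (1), $\overline\eta$ is at most the total error in predicting these cutoffs.

**Theorem 10.** *Given any prediction and the gap bound $\Delta$, with probability at least $1-\delta$ the platform finds $\overline m$ using $O((N+\overline\eta)L/\Delta^2)$ samples.*

The proof first applies Theorem 9 and then eliminates stable improvement cycles (Erdil & Ergin, 2008). Appendix D proves both theorems.

### 5.3 LEARNING WITHOUT A PREDICTION

An *$\varepsilon$-perturbation* is a market in which players rank arms by a table whose entries are within $\varepsilon$ of $\mu$, with ties broken arbitrarily. Such a perturbation moves each arm by $O(\varepsilon/\Delta)$ positions in a player's list. We compare this movement with that of the stable cutoffs.

**Definition 11 (Condition number).** Let $\kappa$ be the least number with the following property. For every $\varepsilon\ge\Delta/2$, every two $\varepsilon$-perturbations, and every stable matching $m$ of the first, the second has a stable matching $m'$ with

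$$\sum_k|r_k(m)-r_k(m')|\le\kappa N\varepsilon/\Delta.$$

**Theorem 12.** *Given $\Delta$ but neither $\kappa$ nor a prediction, with probability at least $1-\delta$ the platform finds a stable matching using*

$$O\big(\min\{K,\ 1+\kappa\log K\}\,NL/\Delta^2\big)$$

*samples.*

The algorithm repeatedly halves its estimation error and uses each solution as the next prediction (Appendix D.4).

For example, take $K=N$, unit capacities, and $\mu_{j,k}=1-k\Delta$ with $\Delta\le1/N$. Let all arms rank players by index. In an $\varepsilon$-perturbation, the unique stable matching lets players choose in this order. Some arm of index at most $j$ is free when $p_j$ chooses, so $m(j)-j\le2\varepsilon/\Delta$. These differences sum to zero, which gives $\sum_j|m(j)-j|\le4N\varepsilon/\Delta$ and hence $\kappa\le8$. Theorem 12 thus gives $\widetilde O(N/\Delta^2)$ samples, although both versions of GS make $N(N+1)/2$ proposals.

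## 6 TIGHTNESS

### 6.1 REPAIRING ONE SIDE AT A TIME

A natural repair rule resumes GS for the unmatched players and lets vacant arms make offers only afterward. The opposite order is equally natural. Neither rule has a running time bounded in terms of $d$.

**Proposition 13.** *For every $n\ge2$, there is a one-to-one market with $O(n)$ agents and a matching with $d\le10$ from which both rules make at least $n(n-1)/2$ proposals.*

In this market, one unmatched player can either wait for a vacancy chain of length two or start a quadratic rejection chain. Appendix E gives the construction. Theorem 8 repairs the same matching in constant expected time.

### 6.2 LOWER BOUNDS

Gonczarowski et al. (2019) consider markets with $n$ agents per side and complete lists. They prove that finding a stable matching with probability at least $2/3$ requires $\Omega(n^2)$ Boolean queries in the worst case, where each query concerns one side's preferences.

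Take $m_0$ to be empty. Its list of blocking pairs then carries no information, and $d\le2n^2$. Since a list or rank lookup returns $O(\log n)$ bits, $\Omega(d/\log d)$ lookups are necessary in the worst case. Thus Theorem 8 is optimal up to logarithmic factors.

The term linear in $N$ in Theorem 9 is also necessary.

**Proposition 14.** *Let $K=2N$, $\Delta\le1/(4N)$, and $\delta\le1/4$. There is a one-to-one market and a prediction with $\eta=0$ for which the following holds. Every algorithm that finds a stable matching with probability at least $1-\delta$ on all markets with gaps at least $\Delta$ uses $\Omega(N\log(1/\delta)/\Delta^2)$ samples in expectation on this market.*

Theorem 9 therefore has the right order, up to a logarithmic factor, when $\eta=O(N)$. We do not prove that its dependence on larger $\eta$ is optimal.

## 7 CONCLUSION

We showed that the search for a stable matching can start from any prediction and pay nearly linearly for its errors. This gives a repair algorithm whose running time is independent of the market size once the blocking pairs are known. With known gap bounds, it also gives nearly linear sample complexity for accurate predictions and for well-conditioned markets.

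We leave open whether $N^{2-c}/\Delta^2$ samples suffice, for some $c>0$, in every market with $K=N$. By Theorem 12, any counterexample must have a nearly linear condition number. Another direction is to obtain the running time of Theorem 8 deterministically.

## A PROOF OF LEMMA 3

Adding one offer to $x$ removes nothing from $R(x)$ and adds at most one pair to it. Now add a pair $e$ to a set $R$, and consider $R\cup C(W\setminus R)$. If $e\notin C(W\setminus R)$, the arms' choices are unchanged and this set gains only $e$. Otherwise $e$ remains in the set, and its arm chooses at most one replacement. Thus $f$ is monotone and nonexpansive.

Suppose $x=f(x)$. Then $m=x\setminus R(x)$ equals $C(W\setminus R(x))$, so it gives each player at most one arm and respects all capacities. Consider a pair outside $m$. If it lies in $R(x)$, the player holds a better arm. Otherwise, the arm is full with players it prefers. Hence $m$ is stable.

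Finally, let $m$ be stable and $y=(\hat x\cup Z(m))\setminus V(m)$. Then $Z(m)\subseteq y$ and $y\cap V(m)=\varnothing$. Each player's favorite offer in $y$ is its assignment under $m$, so $R(y)=y\setminus m$. The set $W\setminus R(y)=m\cup(W\setminus y)$ meets $Z(m)$ only in $m$. Therefore $C(W\setminus R(y))=m$ and $f(y)=y$. □

## B PROOFS FOR THE WARM-START ALGORITHMS

### B.1 PROOF OF LEMMA 5

The first part of a sweep only adds elements and the second only deletes them. Each element is therefore flipped at most twice.

If $x'$ is obtained by flipping $e\in D(x)$, then

$$D(x')=(D(x)\setminus\{e\})\triangle\big(f(x)\triangle f(x')\big).$$

The last set has at most one element. Since $e$ is unfrozen, the number of unfrozen residual elements does not increase.

After the first part, every element of $f(x)\setminus x$ is frozen. Deleting $e\in x\setminus f(x)$ gives a set $x'$ with $f(x')\subseteq f(x)$ and $e\notin f(x')$. Thus $f(x')\setminus x'\subseteq f(x)\setminus x$, and this property persists. The second part ends when every element of $x\setminus f(x)$ is frozen as well. □

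### B.2 PROOF OF THEOREM 6

Fix a fixed point $y$ and let $E=\hat x\triangle y$. Only elements of $U$ are flipped, so $x$ agrees with $\hat x$ outside $U$. At the start of every iteration, $D(x)\cap U=\varnothing$. This holds initially and is restored by Lemma 5. Each iteration therefore adds a new element to $U$, and the algorithm terminates with $D(x)=\varnothing$.

Since $x$ agrees with $\hat x$ on $D(x)$, Lemma 4 gives $|D(x)|\le2|D(x)\cap E|$. The total of all balances is consequently at most twice the total in $E$. No balance exceeds its element's cost, and every element of $U$ is fully paid. Hence $w(U)\le2w(E)$. □

### B.3 PROOF OF THEOREM 7

Let $T_i$ be the set of elements added to $U$ in sweep $i$, and let $F_i\subseteq T_i$ be those frozen in it. Let $D_i$ be the residual at the start of sweep $i$. All three sets are empty if the sweep is not executed.

By Lemma 5, $D_{i+1}\subseteq F_i$. Thus every sweep except the last enlarges $U$, and the algorithm terminates at a fixed point.

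Fix a fixed point $y$ with $E=\hat x\triangle y$ of size $\eta$.

**Step 1. Comparing consecutive sweeps.** Freezing a selected element decreases the number of unfrozen residual elements by one, and flips do not increase this number. Hence $|F_{i+1}|\le|D_{i+1}|$.

At the end of sweep $i$, the elements of $F_i$ have never been flipped, so they have their predicted values. Lemma 4 now gives

$$|F_{i+1}|\le|D_{i+1}|\le2|F_i\cap E|.\tag{3}$$

**Step 2. The size of $U$.** Each element added to $T_i$ is frozen by a fresh coin. Therefore $\Pr(e\in F_i)=2^{-i}\Pr(e\in T_i)$ for every $e\in W$. Taking expectations in (3) yields

$$\mathbb E|T_{i+1}|=2^{i+1}\,\mathbb E|F_{i+1}|\le2^{i+2}\,\mathbb E|F_i\cap E|=4\,\mathbb E|T_i\cap E|.$$

Sweep $0$ freezes every selected element, so $T_0=D(\hat x)$, which has size at most $2\eta$ by Lemma 4. The sets $T_i$ are disjoint. Summing gives $\mathbb E|U|\le2\eta+4\eta=6\eta$.

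**Step 3. The number of flips.** Let $H_a$ count the executed sweeps with index at least $a$. By Lemma 5, the number of flips is at most $2\sum_a|T_a|H_a$.

Condition on the history through sweep $a$, which determines $T_a$. For $i\ge a+1$, inequality (3) shows that sweep $i+1$ is executed only if $F_i\cap E\ne\varnothing$. This event has conditional probability at most $\eta2^{-i}$. The conditional expectation of $H_a$ is therefore at most

$$2+\sum_{i\ge1}\min\{1,\eta2^{-i}\}\le\log_2\eta+4.$$

Together with Step 2, this bounds the expected number of flips by $12\eta(\log_2\eta+4)$. □

## C PROOF OF THEOREM 8

**The network.** Associate two bits $u_e,v_e$ with each acceptable pair $e$. Let $e^P$ be the next pair on the player's list, and let $e^A$ be the next pair on the arm's list. Define $f$ by the simultaneous updates

$$u_{e^P}\leftarrow u_e\wedge v_e,\qquad v_{e^A}\leftarrow u_e\vee v_e,$$

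omitting updates beyond the end of a list. The map sets $u_e=1$ at the top of each player's list and $v_e=0$ at the top of each arm's list.

Each bit is an input to one such gate. Raising one input raises exactly one of the gate's two outputs. Identifying a bit vector with its set of ones, we conclude that $f$ is monotone and nonexpansive.

**Matchings and fixed points.** Encode a matching as follows. Set $u_e=1$ if the player ranks $e$ weakly above its assignment. Set $v_e=1$ if the arm ranks $e$ strictly below its assignment.

A matched pair has bits $(1,0)$, and the next bits on the two lists are $0$ and $1$, as the gate requires. At any other pair, the next bits equal the current bits. This agrees with the gate unless the current bits are $(1,0)$, which means that the pair blocks. Thus stable matchings are fixed points, and the residual of any matching consists of outputs of gates at its blocking pairs.

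Conversely, take a fixed point and let $m=\{e:(u_e,v_e)=(1,0)\}$. Along a player's list, $u$ equals one up to and including the first pair in $m$, and zero afterward. Along an arm's list, $v$ equals zero up to and including the first pair in $m$, and one afterward. Hence $m$ is a matching and the fixed point is its encoding. A blocking pair would have bits $(1,0)$ without belonging to $m$, which is impossible.

**Running time.** Let $\hat x$ encode $m_0$. Moving an agent's assignment by $t$ ranks changes at most $t$ of its bits, so some fixed point is within distance $d$ of $\hat x$.

There are also at most $d$ blocking pairs. Indeed, in a nearest stable matching, at least one member of each blocking pair has moved from strictly below that pair to weakly above it. An agent who moves by $t$ ranks accounts for at most $t$ such pairs.

Each bit of $\hat x$ can be computed in constant time, so we store only the bits reached by the algorithm, in a hash table. The given blocking pairs determine the initial residual. A flip changes the residual only at the flipped bit and at one output of its gate. We can therefore maintain lists of pending additions, pending deletions, and frozen elements in expected constant time per flip or freeze. Theorem 7 gives the stated running time.

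The final matching differs from $m_0$ only at initial blocking pairs and at pairs with a changed bit. These can be listed within the same time.

For the last statement, a pair that blocks after the swaps must have moved above the partner of one of its members. Each swap produces at most one such candidate, so the blocking pairs can be listed in $O(s)$ time. □

## D PROOFS OF THE SAMPLE BOUNDS

### D.1 ANSWERING DEMAND QUERIES WITH SAMPLES

Let $S=\lceil\log_2K\rceil$ and $\varepsilon_{j,s}=2^s\Delta_j/4$ for $0\le s\le S$. Since $(K-1)\Delta_j\le1$, we have $\varepsilon_{j,s}\le1$. Let $\nu^s_{j,k}$ be the average of

$$\lceil L/\varepsilon_{j,s}^2\rceil\le32L/(4^s\Delta_j^2)$$

samples reserved for this entry. For the analysis, all tables $\nu^s$ are generated in advance. The platform draws the samples of an entry only when it first reads that entry. Ties in a table are broken by arm index.

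There are $NK(S+1)\le NK^2$ entries. Hoeffding's inequality and a union bound show that, with probability at least $1-\delta$,

$$|\nu^s_{j,k}-\mu_{j,k}|\le\varepsilon_{j,s}\quad\text{for all }j,k,s.\tag{4}$$

We work on this event throughout. In particular, $\nu^0$ induces the true rankings. The next lemma is a sampling counterpart of Lemma 22 of Anonymous (2026).

**Lemma 15.** *On event (4), the favorite arm of $p_j$ under $\nu^s$ in any nonempty set $A$, together with its entry, can be found using at most $256L/(2^s\Delta_j^2)$ samples.*

*Proof.* Omit the index $j$. Set $A_S=A$. For $t=S,\dots,s+1$, read $\nu^t$ on $A_t$ and let

$$A_{t-1}=\Big\{k\in A_t:\nu^t_k\ge\max_{k'\in A_t}\nu^t_{k'}-3\varepsilon_t\Big\}.$$

Finally, read $\nu^s$ on $A_s$ and return its best arm.

Let $\mu^*=\max_{k\in A}\mu_k$. By (4), an arm of $A_t$ with mean at least $\mu^*-\varepsilon_t$ survives step $t$. The favorite under $\nu^s$ has mean at least $\mu^*-2\varepsilon_s\ge\mu^*-\varepsilon_t$, so the answer is correct.

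The truly best arm also survives. Hence every arm in $A_{t-1}$ has mean at least $\mu^*-5\varepsilon_t$. The gap assumption gives $|A_{t-1}|\le1+5\cdot2^t/4\le4\cdot2^{t-1}$, and $|A_S|\le2^S$. The total cost is at most

$$\sum_{t\ge s}4\cdot2^t\cdot\frac{32L}{4^t\Delta_j^2}=\frac{256L}{2^s\Delta_j^2}.\qquad\square$$

### D.2 PROOF OF THEOREM 9

Consider running Algorithm 1 on the offer map of the market $\nu^s$. For each player, we maintain its table entries for all pairs in $U$. We also maintain its favorite offer in $\hat x\setminus U$, if there is one, together with that offer's entry. Since $x$ agrees with $\hat x$ outside $U$, this information determines $R(x)$ and hence $f(x)$.

Initialization requires one demand query per player. Adding $(j,k)$ to $U$ requires one entry and at most one further demand query to $p_j$. If $U$ finally contains $u_j$ pairs of $p_j$, Lemma 15 bounds the number of samples by

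$$O\Big(\frac{L}{2^s}\sum_j\frac{1+u_j}{\Delta_j^2}\Big).\tag{5}$$

Take $s=0$ and $w_{(j,k)}=\Delta_j^{-2}$. By Lemma 3, the output is stable under the true preferences. Lemma 3 and Theorem 6 also give $\sum_ju_j/\Delta_j^2\le2\sum_j\eta_j(m)/\Delta_j^2$ for every stable $m$. Substituting into (5) proves the theorem. □

### D.3 PROOF OF THEOREM 10

Use the common gap bound $\Delta$ for all players. Stability gives $Z(\overline m)\subseteq\overline Z$, so $\eta\le\overline\eta$. The preceding algorithm therefore returns a fixed point $x_0$ with $|x_0\triangle\hat x|\le2\overline\eta$ within the claimed budget.

Set $x=x_0$ and let $m$ be its stable matching. We maintain that $m$ is stable and $x\cap V(m)=\varnothing$, and repeat the following two steps.

1. For each arm, read the entry of $\nu^0$ for its highest-ranked pair outside $x$. If that player does not envy the arm, add the pair to $x$ and continue. Each arm either exhausts its list or stops at its best envier.
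2. Draw an arrow from each envied arm to the arm holding its best envier. If there is no directed cycle, stop. Otherwise, choose a simple cycle and give each of its arms its best envier. Add the new matched pairs to $x$.

**The invariants.** Envied arms are full, and a cycle preserves the number of holders of every arm. Players only improve, so every new envier was already an envier. It is ranked below the old holders by stability, and below any new holder by the choice of the best envier. Thus both invariants persist. Each cycle strictly improves some players, so the procedure terminates.

**Correctness.** Suppose $m\ne\overline m$. Let $J$ be the nonempty set of players who strictly prefer $\overline m$, and let $A$ be their arms under $\overline m$. All other players have the same assignment in both matchings.

Every arm in $A$ is envied and therefore full under $m$. It consequently holds at least as many members of $J$ under $m$ as under $\overline m$. Summing over $A$ shows that $m$ also assigns all of $J$ to $A$.

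The best envier of an arm in $A$ belongs to $J$. Otherwise, it would still envy that arm under $\overline m$ while outranking one of its holders. Hence every arm in $A$ has an arrow into $A$, and a cycle exists. The procedure can therefore stop only at $\overline m$.

**The number of entries.** Every stable $m$ satisfies $V(\overline m)\subseteq V(m)$, so $x$ never meets $V(\overline m)$. A pair is added only when it is its arm's highest-ranked pair outside $x$. It is thus ranked above all pairs of that arm in $V(\overline m)$, and belongs to $\overline Z$.

At termination, each envied arm has at most one pair that was read but not added, and the other arms have none. At most $N$ arms are envied, since they are full. The number of additional entries is at most $N+|\overline Z\setminus x_0|\le N+3\overline\eta$. Each costs $O(L/\Delta^2)$ samples. □

### D.4 PROOF OF THEOREM 12

Use the common gap bound $\Delta$ and write $\varepsilon_s=2^s\Delta/4$. Read all of $\nu^S$, at cost $O(NL/\Delta^2)$, and run GS on it. For $s=S-1,\dots,0$, run Algorithm 1 on $\nu^s$ with unit costs. Use the cutoffs of the preceding solution as the prediction. The last solution is stable under the true preferences.

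On event (4), both $\nu^s$ and $\nu^{s+1}$ define $\varepsilon_{s+1}$-perturbations. By Definition 11 and (1), the prediction error at stage $s$ is at most $\kappa N2^{s-1}$. Theorem 6 and (5) bound the cost of this stage by

$$O\Big(\frac{(N+\kappa N2^s)L}{2^s\Delta^2}\Big).$$

Summing over the $S$ stages gives $O((1+\kappa\log K)NL/\Delta^2)$. Each entry is sampled at most once, so the cost is also at most that of reading all tables, which is $O(NKL/\Delta^2)$. □

## E PROOFS OF THE TIGHTNESS RESULTS

### E.1 PROOF OF PROPOSITION 13

Take players $p_0,\dots,p_{n-1},q,q'$ and arms $a_0,\dots,a_{n-1},b,z$, with indices modulo $n$. The players' lists are

$$p_j:\ a_j\succ a_{j+1}\succ\dots\succ a_{j+n-1}\succ z,\qquad q:\ b\succ a_0,\qquad q':\ z\succ b.$$

Arm $a_k$ ranks the players $p_j$ by decreasing $(k-j)\bmod n$, and $a_0$ places $q$ above all of them. Arm $b$ prefers $q'$ to $q$. Arm $z$ ranks $q'$ last.

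Let $m_0$ match each $p_j$ with $a_j$ and $q'$ with $b$, leaving $q$ and $z$ unmatched. Moving $q'$ to $z$ and $q$ to $b$ gives every player its first choice. This stable matching is at rank distance five from $m_0$.

If players propose first, $q$ is rejected by $b$ and takes $a_0$. The resulting rejection chain continues until some $p_j$ reaches $z$, the only vacant arm. Every $a_k$ has then rejected $p_j$. For $k\ne0$, its holder $p_i$ satisfies $(k-i)\bmod n>(k-j)\bmod n$ and has made $(k-i)\bmod n$ proposals. Summing over these $n-1$ arms gives at least $n(n-1)/2$ proposals.

Add a disjoint copy in which players and arms exchange roles. The total distance is at most ten, and each rule incurs the quadratic cost in one of the copies. □

### E.2 PROOF OF PROPOSITION 14

Arms $a_{2j-1}$ and $a_{2j}$ rank $p_j$ first. Player $p_j$ ranks these arms first and second. Its rewards are Bernoulli, with mean $3/4-(r-1)\Delta$ at rank $r$. All means lie in $[1/4,3/4]$. The unique stable matching assigns $a_{2j-1}$ to $p_j$. No player envies an arm, so $\hat x=W$ has error zero.

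For each $j$, consider the alternative market that exchanges the two largest means of $p_j$. It has the same gap bound and a different unique stable matching. Let $n_j$ count the samples of these two pairs. Each sample contributes KL divergence at most $16\Delta^2/3$.

By Kaufmann et al. (2016, Lemma 1), the expected sum of these divergences is at least the binary divergence between the probabilities of any output event in the two markets. Applying this to the event that the algorithm outputs the original stable matching gives

$$\frac{16\Delta^2}{3}\,\mathbb E n_j\ge\operatorname{kl}(1-\delta\,\|\,\delta)\ge\log\frac1{2.4\delta}.$$

Summing over $j$ proves the proposition. □
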